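# The Optimal High-Probability Competitive Ratio of Adversarial Bandits with Ranking Feedback Is Θ(log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

In *bandits with ranking feedback*, the learner never sees a reward. It only sees the $n$ arms sorted by their empirical means. Sublinear regret is known to be impossible when the rewards are adversarial. We determine how much of the best arm's reward can still be collected, for rewards in $[0,1]$, with high probability, and up to an additive term sublinear in the horizon $T$. Uniform play collects a fraction $1/n$. We give a parameter-free algorithm, CHS, that collects a fraction $\Omega(1/\log n)$ against adaptive adversaries, with additive loss $\tilde O(\sqrt{nT})$. No algorithm guarantees more than $1/H_n$ with high probability, where $H_n$ is the $n$-th harmonic number, even on reward sequences fixed in advance. For two arms, the optimal fraction is exactly the inverse of the golden ratio. We then ask whether such a guarantee is compatible with low stochastic regret. It can be combined with any superlogarithmic instance-dependent regret, on instances with a unique best arm. In contrast, an algorithm with instance-independent regret $O(T^\beta)$, for any $\beta<1$, cannot guarantee a fraction above $1/n$ with polynomially small failure probability.

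## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $n$ arms and competes with the best arm in hindsight. If it observes the rewards that it collects, it can match that arm up to a sublinear term, even when an adversary chooses the rewards [Auer et al., 2002].

Maran et al. [2024] asked how much of this theory depends on observing numbers. In their model, the only feedback is the ranking of the arms by empirical mean. This describes, for instance, an advertiser who tells a platform which campaigns have performed better but keeps the revenues private. They showed that rankings suffice for sublinear regret with stochastic rewards, and that they do not suffice with adversarial rewards.

The second result leaves the value of the feedback undetermined. A learner with linear regret might earn almost as much as the best arm, or no more than a learner that ignores the rankings. In this paper, we show that the factor lost, for guarantees that hold with high probability, is logarithmic in the number of arms.

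**Original contributions.** Rewards lie in $[0,1]$ throughout. We call a policy $K$-competitive if, with probability tending to one, it earns a fraction $1/K$ of the best arm's reward, up to $o(T)$. Let $K_n^*$ be the optimal ratio. Our main result is

$$H_n\le K_n^*\le C\ln n,\qquad K_2^*=\frac{1+\sqrt5}{2},$$

where $H_n=\sum_{i\le n}1/i$ and $C$ is a universal constant. The upper bounds hold against adaptive adversaries, and the lower bounds use fixed reward sequences. Against adaptive adversaries, the order $\log n$ is also optimal in expectation. A learner that sees only the first $k$ positions has ratio at least $H_k+(n-k)/(k+1)$, so the full ranking is exponentially better than the identity of the leader.

We also study policies that must work in both the stochastic and the adversarial setting. The ratio $O(\log n)$ is compatible with every superlogarithmic instance-dependent regret rate, when the best arm is unique. On the other hand, any instance-independent regret bound $O(T^\beta)$ with $\beta<1$ forces a ratio of at least $n$, if the adversarial guarantee must fail with polynomially small probability.

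We do not determine the leading constant of $K_n^*$, nor the optimal ratio for guarantees that hold only in expectation and only on fixed sequences.

**Related works.** The closest result is Theorem 5 of Maran et al. [2024], a linear regret lower bound for two arms. Their construction hides the scale of the rewards behind a fixed ranking, and our lower bounds build on that idea. Liu et al. [2026] extend the impossibility to Plackett–Luce rankings of low temperature. Their positive results under bandit feedback require noisy rankings and rewards of sublinear variation. To our knowledge, no ratio better than $n$ was known for exact rankings and unrestricted reward sequences. Dueling bandits [Yue et al., 2012, Saha et al., 2021] also have ordinal feedback, but there each comparison concerns only the current round.

Competitive ratios are a standard criterion when regret must be linear. Logarithmic ratios arise in picking winners [Awerbuch et al., 1996] and in adversarial bandits with knapsacks [Immorlica et al., 2019], where the rewards are observed. Giving the $k$-th ranked option a weight proportional to $1/k$ is known from social choice [Boutilier et al., 2015] and best-arm identification [Abbasi-Yadkori et al., 2018]. CHS starts from a weighted form of this rule. The new difficulty is that the learner's own pulls move the ranking. Simultaneous stochastic and adversarial guarantees go back to Bubeck and Slivkins [2012], whose scheme of monitoring and then switching we follow in Section 4.1. Auer and Chiang [2016] prove limits on such guarantees under numerical feedback.

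**Paper structure.** Section 2 defines the model. Section 3 gives the lower bound, the algorithm, and the two-arm result. Section 4 treats the two settings together. Complete proofs are in Appendices A–C.

## 2 Problem formulation

**Setting and interaction.** There are $n\ge2$ arms. Let $N_i(t)$ be the number of pulls of arm $i$ *before* round $t$, and let $S_i(t)$ be the reward collected in those pulls. The empirical mean is $m_i(t)=S_i(t)/N_i(t)$, with $m_i(t)=0$ if $N_i(t)=0$. Each round $t\in[T]$ has two steps.

1. The learner sees the arms in decreasing order of $m_i(t)$, with ties resolved by index. The first arm is the *leader*. We write $j\succeq_t i$ if $j=i$ or $j$ is ranked above $i$.
2. The adversary chooses $r_t\in[0,1]^n$, and the learner simultaneously draws an arm $i_t$. The learner collects $r_t(i_t)$ without observing it.

An *adaptive* adversary may base $r_t$ on the earlier pulls. In a *stochastic instance*, the rewards of each arm are i.i.d., and $R_T$ denotes the expected regret against the arm of largest mean.

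**Example.** Suppose that three arms have been pulled $10$, $30$ and $60$ times and are ranked in this order. The learner knows none of the means. It does know that it has collected at least $40m_2$ and at least $100m_3$. An arm ranked below many pulls cannot have a large mean unless the learner has already earned a lot.

**Policies and competitive ratio.** A policy may be randomized and may depend on $T$. Put

$$G=\sum_{t=1}^T r_t(i_t),\qquad \mathrm{OPT}=\max_{i}\sum_{t=1}^T r_t(i).$$

**Definition 1.** Let $K\ge1$ and $0<\delta_T\to0$. A policy is *$K$-competitive with failure probability $\delta_T$* if there is a sequence $\varepsilon_T\to0$ such that, for every $T$ and every fixed reward sequence,

$$\mathbb P\big(G\ge \mathrm{OPT}/K-\varepsilon_TT\big)\ge1-\delta_T .$$

It is *$K$-competitive* if this holds for some such $\delta_T$. The infimum of the attainable ratios is $K_n^*$.

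Limits in $T$ are taken with $n$ fixed. Uniform play is $n$-competitive with failure probability $1/T$. The letter $C$ denotes universal constants.

## 3 Analysis in the adversarial setting

### 3.1 Lower bound

Fix a $K$-competitive policy with failure probability $\delta_T$. We allow it to see only the first $k\in[n]$ positions of each ranking. The standard model is the case $k=n$.

**Definition 2.** A family of events $(E_T)$ is *significant* if $\mathbb P(E_T)/\delta_T$ is unbounded. A vector $\nu\in(0,1)^n$ with $\sum_i\nu_i<1$ is *reachable* if there are fixed reward sequences and rounds $s_T$ such that $\{N(s_T)/T\in V\}$ is significant for every neighborhood $V$ of $\nu$.

**Lemma 1 (Frozen ranking lemma).** *If $\nu$ is reachable, then, for every labeling of the arms,*

$$K\ge\sum_{i=1}^n\frac{\nu_i}{U_i},\qquad\text{where } U_i=\nu_i+\sum_{j\le\min\{i-1,k\}}\nu_j .$$

The idea is to freeze the ranking with negligible rewards. The adversary then secretly lifts the visible arms above arm $i$ to a small mean $\theta$, and lets arm $i$ pay until it almost reaches them. The learner earns about $\theta U_iT$. If it pulls arm $i$ with frequency $x_i$, that arm offers about $\theta\nu_iT/x_i$. The feedback is the same for every $i$, so all the constraints $x_i\ge\nu_i/(KU_i)$ must hold at once.

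**Theorem 1 (Lower bound).** *Every $K$-competitive policy has $K\ge H_n$. If it sees only the first $k$ positions, then $K\ge H_k+\frac{n-k}{k+1}$.*

Against adaptive adversaries, the logarithm is also necessary in expectation.

**Proposition 1.** *If a policy satisfies $\mathbb E[G]\ge\mathbb E[\mathrm{OPT}]/K-o(T)$ uniformly over adaptive adversaries, then $K\ge H_n/2$.*

### 3.2 Upper bound

Define

$$u_i(t)=\sum_{j\succeq_t i}N_j(t),\qquad h(t)=\sum_{i=1}^n\frac{N_i(t)}{u_i(t)} .$$

Lemma 1 suggests pulling arm $i$ with probability proportional to $N_i/u_i$. However, pulling an arm that pays nothing lowers its mean. An adversary can therefore try to pay an arm while it is ranked low, stop once it has climbed, wait for the learner to push it down, and repeat.

Capped Harmonic Sampling (CHS) controls this cycle by limiting how fast an arm other than the leader is pushed down. It works in blocks. For a round $t$ of a block that starts at round $a$, let

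$$v_i(t)=\sum_{j:\ j\succeq_s i\text{ for some }s\in[a,t]}N_j(t),$$

and let $L(t)$ be the set of arms that were the leader in some round of $[a,t]$.

> **Algorithm 1: Capped Harmonic Sampling (CHS)**
>
> 1. Pull each arm once. Divide the remaining rounds into blocks of lengths $n,2n,3n,\dots$
> 2. In each round $t$ of a block, set
> $$q_i=\begin{cases}\dfrac{N_i(t)}{v_i(t)}& i\in L(t),\\[2ex] \min\left\{\dfrac{N_i(t)}{v_i(t)},\ \dfrac{N_i(t)}{h(t)\,u_i(t)}\right\}& i\notin L(t).\end{cases}$$
> 3. Pull each arm $i$ other than the leader with probability $p_t(i)=(q_i+1/n)/16$. Pull the leader with the remaining probability.

Every arm of $L(t)$ is counted in every $v_i(t)$, so $\sum_{i\in L(t)}q_i\le1$. The other weights also sum to at most $1$. Hence the algorithm is well defined, and

$$p_t(\text{leader})\ge\tfrac12,\qquad p_t(i)\ge\tfrac1{16}\left(q_i+\tfrac1n\right)\quad\text{for all }i. \tag{1}$$

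**Theorem 2 (Upper bound).** *For every adaptive adversary, every $T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, CHS satisfies*

$$G\ge\frac{\mathrm{OPT}}{C\ln n}-C\sqrt{nT}\,\ln\frac{nT}{\delta}.$$

*Proof (Sketch).* Fix an arm $i$. When the cap $N_i/v_i$ is active, the arm is pulled with probability of order at least $S_i/G$. Each doubling of $S_i$ then accounts for $O(G)$ of the reward that the arm offers, and only $\log_2n$ doublings matter.

For the other rounds, we use the potential $\Phi=\sum_j\min\{S_j,N_jm_i\}$, which never exceeds $G$. A reward $r$ offered by arm $i$ raises it by order $r/h(t)$, and $h(t)=O(\log n)$. Pulls of arm $i$ can also lower the potential, but the cap ensures that pulls of the leader compensate for this loss. The full proof is in Appendix B. ∎

Theorems 1 and 2 give $K_n^*=\Theta(\log n)$. CHS needs neither $T$ nor $\delta$.

### 3.3 The exact ratio for two arms

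Let $\varphi=(1+\sqrt5)/2$, so that $1/\varphi+1/\varphi^2=1$.

**Theorem 3.** *We have $K_2^*=\varphi$. Against every adaptive adversary, the policy that pulls the leader with probability $1/\varphi$ satisfies $G\ge\mathrm{OPT}/\varphi-C\sqrt{T\ln(2T/\delta)}$ with probability at least $1-\delta$.*

## 4 Stochastic/adversarial trade-off

CHS explores at a constant rate, so its stochastic regret is linear. Whether this can be repaired depends on the kind of stochastic guarantee that is required.

### 4.1 Instance-dependent regret

Maran et al. [2024] show that logarithmic instance-dependent regret is impossible and that every superlogarithmic rate is attainable. When the best arm is unique, all these rates remain attainable together with the optimal order of the competitive ratio.

**Theorem 4.** *Let $f(T)/\ln T\to\infty$. There is a policy, which uses $T$, with both of the following properties.*

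- *On each stochastic instance with rewards in $[0,1]$ and a unique best arm, $R_T\le(1+o(1))f(T)$.*
- *It is $(C\ln n)$-competitive with failure probability $1/T$, also against adaptive adversaries.*

The policy follows an early leader, samples the other arms at a small constant rate, and switches to CHS if the leader changes.

### 4.2 Instance-independent regret

**Theorem 5.** *Let $\beta<1$ and $c>0$. Suppose that a policy has $R_T=O(T^\beta)$ uniformly over stochastic instances with rewards in $[0,1]$. If it is $K$-competitive with failure probability $T^{-c}$, then $K\ge n$.*

*Proof (Sketch).* We build a stochastic instance in which, with inverse polylogarithmic probability, the arms take the lead one after another in windows of rapidly decreasing length. The regret bound prevents the learner from pulling an arm much before its window. The pull counts therefore end up on $n$ well-separated scales, and every term in Lemma 1 is close to $1$. The full proof is in Appendix C. ∎

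Thus a policy that merely matches the $O(T^{2/3})$ bound of Explore-then-Commit has, at this confidence level, no better ratio than uniform play.

## A Proofs of the lower bounds

### A.1 Preliminaries

We run the policy with the same random seed on all reward sequences. Two runs then make the same pulls for as long as they receive the same feedback. The parameters $\eta,\gamma,\theta$ below do not depend on $T$, and $T$ is taken large.

If a significant family is covered by finitely many families, one of them is significant. In particular, removing events of probability $O(\delta_T)$ preserves significance. Taking a finite subcover also gives the following fact.

**Compactness.** If a random vector lies in a fixed compact set on a significant family $E_T$, then that set contains a point $x$ with this property: for every neighborhood $V$ of $x$, the part of $E_T$ on which the vector lies in $V$ is significant.

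**Promotion.** Suppose that the rewards are specified up to some round, and let $W$ be the next $\lfloor\gamma T\rfloor$ rounds. To *promote* arm $i$ in $W$, multiply all earlier rewards by $T^{-2}$. Then, throughout $W$, give reward $1$ to arm $i$ and $0$ to the other arms.

Rescaling changes no ranking, so the earlier pulls are unchanged. Apply Definition 1 to this sequence followed by zeros. We have $\mathrm{OPT}\ge|W|$, and the reward collected before $W$ is at most $1/T$. Hence, except with probability $\delta_T$,

$$\text{arm } i \text{ is pulled at least } \gamma T/K-o(T)\text{ times in } W. \tag{2}$$

### A.2 Proof of Lemma 1

Choose $\eta\in(0,1/4)$ with $(1+2\eta)\sum_j\nu_j<1$. Set

$$\gamma=\frac{\eta\min_j\nu_j}{2n},\qquad \kappa=\frac{1+2\eta}{1-2\eta}.$$

Start from the significant event on which $|N_j(s_T)-\nu_jT|\le\eta\nu_jT$ for all $j$. On this event, the next $2n$ windows of length $\lfloor\gamma T\rfloor$ fit within the horizon, and throughout them

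$$(1-2\eta)\nu_jT\le N_j(t)\le(1+2\eta)\nu_jT. \tag{3}$$

**The reference run.** In the first $n$ windows, promote arms $n,n-1,\dots,1$. Multiply all rewards once more by $T^{-2}$, and continue with zeros. By (2), there is a significant event $E$ on which (3) holds and each arm is pulled during its promotion.

On $E$, the largest reward collected from arm $j$ is $T^{-2j}$, so its mean stays in $[T^{-2j-1},T^{-2j}]$. After the promotions, the ranking is therefore frozen at $1,2,\dots,n$.

Call the next $n$ windows $W_1,\dots,W_n$. Let $X_{j,w}$ be the fraction of $W_w$ spent on arm $j$ in this run. By compactness, there is a deterministic nonnegative matrix $x$, with $\sum_jx_{j,w}=1$, such that $E\cap\{X\in V\}$ is significant for every neighborhood $V$ of $x$. We prove by induction on $i$ that

$$x_{i,w}\ge\kappa^{-3n-1}\frac{\nu_i}{KU_i}\qquad\text{for all }w\ge i. \tag{4}$$

**The alternative run.** Fix $w\ge i$ and $y>x_{i,w}$, and put $\ell=\min\{i-1,k\}$. By induction, $x_{j,j}>0$ for $j\le\ell$. Let $\theta_j=\theta\kappa^{-3j}$, and change the reference rewards as follows.

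- Each arm $j\le\ell$ pays $\theta_j\nu_j/(\gamma x_{j,j})$ in every round of $W_j$.
- Arm $i$ pays $\theta_i\nu_i/(\gamma y)$ in every round of $W_w$.

Take $\theta>0$ small enough that these rewards are at most $1$. Consider the significant part of $E$ on which $X_{i,w}<y$ and $|X_{j,j}-x_{j,j}|<\eta x_{j,j}$ for all $j\le\ell$.

On this event, evaluate the new rewards along the reference pulls. Each arm $j\le\ell$ collects a total between $(1-2\eta)\theta_j\nu_jT$ and $(1+2\eta)\theta_j\nu_jT$. By (3), during $W_1,\dots,W_n$ its mean is at most $\kappa\theta_j$, and it is at least $\theta_j/\kappa$ once $W_j$ has ended. Likewise, arm $i$ collects at most $(1+2\eta)\theta_i\nu_iT$, and its mean is at most $\kappa\theta_i$.

The arms are lifted in the order of the ranking, and $\kappa\theta_{j+1}<\theta_j/\kappa$. Hence no arm overtakes any of $1,\dots,\ell$. If $\ell=i-1$, the entire ranking is unchanged. Otherwise $\ell=k$, and the first $k$ positions are unchanged. By induction over the rounds, the policy does make the reference pulls until the end of $W_n$. All later rewards are zero.

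On a significant event of the alternative run, we thus have

$$G\le\kappa\theta U_iT+1,\qquad \mathrm{OPT}\ge\theta_i\nu_iT/y-1 .$$

Definition 1 forces $\theta_i\nu_i/y\le K\kappa\theta U_i$. Letting $y\downarrow x_{i,w}$ proves (4). Finally, sum (4) over $i$ with $w=n$, and let $\eta\to0$. ∎

### A.3 Proofs of Theorem 1 and of the lower bound in Theorem 3

Promote the arms in turn, each for $\lfloor T/(2n)\rfloor$ rounds. By (2) and compactness, some $\nu$ with $\nu_i\ge1/(4nK)$ and $\sum_i\nu_i\le1/2$ is reachable. Label the arms so that $\nu_1\le\dots\le\nu_n$. Then $\nu_i/U_i\ge1/\min\{i,k+1\}$, and Lemma 1 proves Theorem 1.

For $n=2$, promote arm $2$ for $\lfloor T/2\rfloor$ rounds and then arm $1$ for $\lfloor\gamma T\rfloor$ rounds, with $\gamma$ small. This gives a reachable $\nu$ with

$$\nu_1\ge\frac{\gamma}{2K},\qquad \nu_2\ge\frac1{2K}-\gamma,\qquad \nu_1+\nu_2\le\frac12+\gamma .$$

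Lemma 1 gives $K\ge1+\nu_2/(\nu_1+\nu_2)$. Letting $\gamma\to0$ yields $K\ge1+1/K$, that is, $K\ge\varphi$. ∎

### A.4 Proof of Proposition 1

In this proof, call a family significant if $\limsup_T\mathbb P(E_T)>0$. Compactness holds as before.

Let $E$ be significant and determined by the pulls before a promotion window $W$. Consider the adversary that pays the promoted arm in $W$ only if $E$ occurs, and pays nothing afterwards. If $Z$ counts the pulls of that arm in $W$, the hypothesis gives $\mathbb E[Z\mathbf 1_E]\ge\mathbb P(E)|W|/K-o(T)$. Since $Z\le|W|$, the event $E\cap\{Z\ge|W|/(2K)\}$ is significant.

Use this in place of (2) in the constructions of A.3 and A.2, with $k=n$. We obtain $0<\nu_1\le\dots\le\nu_n$ and, for every small $\eta$, a reference run with a significant event $E$ determined before $W_1$. On $E$, (3) holds and the ranking is frozen at $1,\dots,n$.

Let $J$ be the first $\lceil|W_2|/2\rceil$ rounds of $W_2$. Put $D=\lfloor\eta|W_2|/(2n)\rfloor$ and $M_j=\lfloor\theta_j\nu_jT\rfloor$, where $\theta_j=\theta\kappa^{-3j}$ and $\theta$ is so small that $M_j\le\eta D$ for all $j$. For each $i$, define an adversary that departs from the reference rewards only on $E$, as follows.

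1. During $W_1$, it pays $1$ on arm $1$ until that arm has been pulled $M_1$ more times. It then does the same for arms $2,\dots,i-1$, with $M_2,\dots,M_{i-1}$ pulls.
2. If $W_1$ ends first, it stops paying. In this case, $\mathrm{OPT}\ge|W_1|/n\ge D$.
3. Otherwise, it pays $1$ on arm $i$ from an independent uniform round $\sigma\in J$, until that arm has been pulled $M_i$ more times or $D$ rounds have passed.

As in A.2, the feedback is that of the reference run until the payments end. On $E$, we have $G\le\theta U_iT+1$ and $\mathrm{OPT}\ge\min\{d,D\}$. Here $d$ is the number of rounds, starting at $\sigma$, that the reference run needs to pull arm $i$ a further $M_i$ times. Outside $E$, we have $G\le1$.

Let $x_i$ be the expected fraction of $J$ spent on arm $i$ in the reference run, given $E$. For $s\le D$, the conditional expected number of its pulls in $[\sigma,\sigma+s)$ is at most $s(x_i|J|+D)/|J|\le s(x_i+\eta)$. By Markov's inequality,

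$$\mathbb E[\min\{d,D\}\mid E]\ge\sum_{s=0}^{D-1}\Big(1-\frac{s(x_i+\eta)}{M_i}\Big)_+\ge\frac{M_i}{2(x_i+\eta)} .$$

Along a subsequence on which $\mathbb P(E)$ stays bounded away from zero, the hypothesis gives $x_i+\eta\ge\kappa^{-3n}\nu_i/(2KU_i)-o(1)$. Sum over $i$, use $\sum_ix_i=1$ and $\nu_i/U_i\ge1/i$, and let $\eta\to0$. ∎

## B Proofs of the upper bounds

### B.1 Concentration and the potential

**Lemma 2.** *Let $Y_t\in[0,B]$ be determined at the end of round $t$, and let $y_t$ be its conditional mean given the past and $r_t$. With probability at least $1-2T^2e^{-\Lambda}$, every interval $I\subseteq[T]$ satisfies*

$$\tfrac12\sum_{t\in I}y_t-B\Lambda\le\sum_{t\in I}Y_t\le2\sum_{t\in I}y_t+B\Lambda .$$

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_I(Y_t-2y_t)/B)$ and $\exp(\sum_I(y_t/2-Y_t)/B)$ both have expectation at most $1$. Apply Markov's inequality and a union bound. ∎

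From $1-x\le\ln(1/x)$, we also get, for positive $c_1,\dots,c_\ell$,

$$\sum_{j=1}^{\ell}\frac{c_j}{c_1+\dots+c_j}\le1+\ln\frac{c_1+\dots+c_\ell}{c_1}. \tag{5}$$

For use in Theorem 4, we let the blocks of CHS start at any round $t_0$, after any history in which every arm has been pulled. Counts and rewards include that history. At least $\ell n$ rounds precede the $\ell$-th block, so every block $[a,b)$ has $b\le2a$.

Fix an arm $i$, and define

$$\Phi(t)=\sum_j\min\{S_j(t),\,N_j(t)m_i(t)\},$$

$$A_t=m_i(t)\mathbf 1\{i_t\text{ is the leader}\}+\mathbf 1\{i_t=i\}\frac{r_t(i)\,u_i(t)}{2N_i(t)},\qquad Q_t=\mathbf 1\{i_t=i\}\frac{m_i(t)\,v_i(t)}{N_i(t)} .$$

We have $0\le\Phi(t)\le\sum_jS_j(t)$. The second inequality is an equality when $i$ is the leader.

**Lemma 3 (Potential lemma).** *Let $B\ge n$, and let $[a,b)$ be a block with $a\le BN_i(a)$. For every interval $[s,e)\subseteq[a,b)$,*

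$$\Phi(e)-\Phi(s)\ge\sum_{t\in[s,e)}(A_t-Q_t)-6B .$$

*Proof.* Put $z_j(t)=N_j(t)m_i(t)$ and $\phi_j=\min\{S_j,z_j\}$. The mean of arm $i$ evolves by

$$m_i(t+1)-m_i(t)=\mathbf 1\{i_t=i\}\,\frac{r_t(i)-m_i(t)}{N_i(t+1)} .$$

Hence $z_j(t+1)-z_j(t)=g_j(t)-d_j(t)$, where

$$g_j(t)=\mathbf 1\{i_t=j\}m_i(t)+\mathbf 1\{i_t=i\}r_t(i)\frac{N_j(t+1)}{N_i(t+1)},\qquad d_j(t)=\mathbf 1\{i_t=i\}m_i(t)\frac{N_j(t+1)}{N_i(t+1)} .$$

Both terms lie in $[0,\beta_j]$, where $\beta_j=1+N_j(b)/N_i(a)$, and $\sum_j\beta_j\le n+2B\le3B$. Since $S_j$ is nondecreasing, we always have $\phi_j(t+1)\ge\phi_j(t)-d_j(t)$.

Let $I_j=\{t\in[s,e):j\succeq_ti\}$. Then $\phi_j=z_j$ on $I_j$, and $\phi_j=S_j$ on the rest of $[s,e)$. Let $\alpha_j=\min I_j$, with $\alpha_j=e$ if $I_j$ is empty. The function $\phi_j$ is nondecreasing on $[s,\alpha_j)$, so $\phi_j(\alpha_j)\ge\phi_j(s)-\beta_j$. If $I_j$ is nonempty and has maximum $\omega_j$, then

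$$\phi_j(\omega_j)-\phi_j(\alpha_j)=\sum_{t\in[\alpha_j,\omega_j)}\big(g_j(t)-d_j(t)\big),\qquad \phi_j(e)-\phi_j(\omega_j)\ge-\sum_{t\in[\omega_j,e)}d_j(t).$$

Using $0\le g_j\le\beta_j$, we obtain in all cases

$$\phi_j(e)-\phi_j(s)\ge\sum_{t\in I_j}g_j(t)-\sum_{t\in[\alpha_j,e)}d_j(t)-2\beta_j .$$

Now sum over $j$. The positive terms of round $t$ add up to

$$m_i(t)\mathbf 1\{i_t\succeq_ti\}+\mathbf 1\{i_t=i\}\,r_t(i)\,\frac{u_i(t)+1}{N_i(t)+1}\ \ge\ A_t .$$

Every $j$ with $\alpha_j\le t$ is counted in $v_i(t)$, and $v_i(t)\ge N_i(t)$. So the terms subtracted in round $t$ add up to at most

$$\mathbf 1\{i_t=i\}\,m_i(t)\,\frac{v_i(t)+1}{N_i(t)+1}\ \le\ Q_t .\qquad∎$$

### B.2 The main estimate

**Proposition 2.** *Start the blocks at round $t_0\le T$ as above. Fix $B\ge n$ and $\bar h,\Lambda\ge1$. Against every adaptive adversary, the following holds with probability at least $1-6nT^2e^{-\Lambda}$. If $t_1\ge t_0$ satisfies*

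$$t\le B\min_jN_j(t)\quad\text{and}\quad h(t)\le\bar h\qquad\text{for all }t\in[t_1,T], \tag{6}$$

*then every arm $i$ satisfies*

$$\sum_{t=t_1}^Tr_t(i)\le C(\bar h+\ln n)\Big(G+B\Lambda\sqrt{T/n}\Big).$$

*Proof.* For each arm $i$, apply Lemma 2 to three sequences. The first is $\mathbf 1\{i_t=i\}r_t(i)$, which is bounded by $1$. The other two are $A_t$ and $Q_t$, each multiplied by $\mathbf 1\{t\le BN_i(t)\}$, which are bounded by $B$. The rest of the proof is deterministic on the resulting event.

The number of blocks is $M\le3\sqrt{T/n}$, and each block has length at most $D=nM$. Put $G'=G+D$ and fix $i$. We consider only the blocks that start at or after $t_1$. This omits at most $D$ rounds of $[t_1,T]$.

**Step 1: a lower bound on the cap.** Let $t$ lie in a block $[a,b)$. If $j$ is counted in $v_i(t)$, then $N_j(s)S_i(s)\le S_j(s)N_i(s)$ for some $s\in[a,t]$. By monotonicity, $N_j(a)S_i(a)\le S_j(T+1)N_i(t)$. Sum this over those $j$. The counts grow by at most $D$ in total during the block, and $S_i(a)\le N_i(t)$. We obtain

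$$\frac{N_i(t)}{v_i(t)}\ge\frac{S_i(a)}{G'} . \tag{7}$$

Call the block *late* if $S_i(a)\ge G'/n$, and *early* otherwise. All early blocks precede all late blocks.

**Step 2: early blocks.** Let $a$ be the start of the last early block, if there is one. By (1) and Lemma 2,

$$\frac{G'}{n}>S_i(a)\ge\frac1{32n}\sum_{t\in[t_0,a)}r_t(i)-\Lambda .$$

So arm $i$ offers at most $32G'+32n\Lambda+D$ in the early blocks.

**Step 3: capped rounds of late blocks.** Call a round *capped* if $q_i=N_i(t)/v_i(t)$. Let $X$ be the sum of $r_t(i)$ over the capped rounds of a late block $[a,b)$. By (1), (7) and Lemma 2,

$$S_i(b)-S_i(a)\ge\frac{S_i(a)}{32G'}X-\Lambda .$$

With $x=S_i(b)/S_i(a)-1$, this gives $X\le32G'x+32n\Lambda$. We also have $X\le D\le G'$. Since $\min\{1,x\}\le\log_2(1+x)$,

$$X\le32G'\log_2\frac{S_i(b)}{S_i(a)}+32n\Lambda .$$

In late blocks, $S_i$ lies between $G'/n$ and $G'$. The logarithms telescope, so these rounds contribute at most $32G'\log_2n+32n\Lambda M$ in total.

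**Step 4: the remaining rounds.** For an interval $I$ within a late block, let $X'(I)$ be the sum of $r_t(i)$ over the rounds of $I$ that are not capped.

First suppose that $i$ is never the leader during $I=[s,e)$. By (7), $1/n\le N_i(t)/v_i(t)$, so $p_t(i)\le N_i(t)/(8v_i(t))$. The conditional mean of $Q_t$ is therefore at most $m_i(t)/8$. By (1) and (6), the conditional mean of $A_t$ is at least

$$\frac{m_i(t)}2+\mathbf 1\{t\text{ is not capped}\}\,\frac{r_t(i)}{32\bar h}.$$

Combine Lemmas 2 and 3. The terms in $m_i(t)$ cancel, and we get

$$\Phi(e)-\Phi(s)\ge\frac{X'(I)}{64\bar h}-8B\Lambda . \tag{8}$$

Now take any late block $[a,b)$. If $i$ never leads in it, (8) applies to the whole block. Otherwise, let $\sigma$ and $\tau$ be the first and last rounds of the block in which $i$ leads. Every round of the block from $\sigma$ on is capped, because $i\in L(t)$. We use three bounds.

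- Inequality (8) applies to $[a,\sigma)$ and to $[\tau+1,b)$.
- We have $\Phi(\tau)=\sum_jS_j(\tau)\ge\Phi(\sigma)$.
- Lemma 3 and $Q_\tau\le B$ give $\Phi(\tau+1)\ge\Phi(\tau)-7B$.

In both cases,

$$\Phi(b)-\Phi(a)\ge\frac{X'([a,b))}{64\bar h}-23B\Lambda .$$

Sum over the late blocks and use $0\le\Phi\le G$. The rounds of this step contribute at most $64\bar h(G+23B\Lambda M)$.

Adding Steps 2–4 and using $D\le B\Lambda M$ proves the claim. ∎

### B.3 Proof of Theorem 2

If $T\le n$, then $\mathrm{OPT}\le\sqrt{nT}$ and the bound is trivial. Otherwise, take $t_0=n+1$ and $\Lambda=\ln(8nT^2/\delta)$.

Apply Lemma 2 to the pull indicators of each arm. By (1), with probability at least $1-2nT^2e^{-\Lambda}$, we have $N_i(t)\ge t/(32n)-\Lambda$ for all $i$ and all $t\ge t_0$. Hence $N_i(t)\ge t/(64n)$ from round $t_1=\lceil64n\Lambda\rceil$ on. By (5), condition (6) holds with $B=64n$ and $\bar h=1+\ln(64n)$.

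By Proposition 2, with probability at least $1-\delta$,

$$\mathrm{OPT}\le64n\Lambda+C\ln n\,\big(G+\Lambda\sqrt{nT}\big).$$

Since $n\le\sqrt{nT}$, the theorem follows. ∎

### B.4 Proof of the upper bound in Theorem 3

Let $\rho=\sqrt{2T\ln(8T^2/\delta)}$. By the Azuma–Hoeffding inequality, the following holds with probability at least $1-\delta$. On every interval, the number of pulls and the collected reward of each arm are within $\rho$ of the sums of their conditional means.

Fix an arm $i$. Let $\tau$ be the last round in which it is not the leader, with $\tau=1$ if there is none. Put $G_0=S_1(\tau)+S_2(\tau)$. Arm $i$ has the smaller mean at $\tau$, so $G_0\ge(\tau-1)m_i(\tau)$. Since $p_t(i)\le1/\varphi$ in every round,

$$S_i(\tau)=N_i(\tau)m_i(\tau)\le G_0/\varphi+\rho .$$

We have $p_t(i)\ge1/\varphi^2$ before $\tau$, and $p_t(i)=1/\varphi$ after $\tau$. Therefore

$$\sum_{t=1}^Tr_t(i)\le\varphi^2\big(S_i(\tau)+\rho\big)+1+\varphi\,(G-G_0+\rho)\le\varphi G+C\rho .\qquad∎$$

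## C Proofs for the stochastic/adversarial trade-off

### C.1 Proof of Theorem 4

Replacing $f$ by $\min\{f,\sqrt T\}$, we may assume $f(T)\le\sqrt T$. It suffices to treat large $T$. Put $g=\lceil\sqrt{f(T)\ln T}\rceil$ and $\rho=f(T)/T$, so that $\ln T=o(g)$ and $g=o(f(T))$. The policy has three phases.

1. Pull every arm $g$ times. Let $i_0$ be the resulting leader.
2. While $i_0$ is the leader, pull a uniformly random arm with probability $\rho$, and pull $i_0$ otherwise.
3. From the first round $t_0$ in which $i_0$ is no longer the leader, run the blocks of CHS.

**Stochastic rewards.** Let $\Delta>0$ be the smallest gap. By Hoeffding's inequality, except with probability $2nTe^{-g\Delta^2/2}$, every empirical mean based on at least $g$ pulls has error less than $\Delta/2$. In that case, $i_0$ is the best arm and phase 3 never starts. Hence

$$R_T\le ng+f(T)+2nT^2e^{-g\Delta^2/2}=(1+o(1))f(T).$$

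**Adversarial rewards.** Take $\Lambda=\ln(10nT^3)$. Apply Lemma 2 to the pulls and to the collected rewards of every arm. Apply Proposition 2, conditionally on the history before $t_0$, with $B=64nT^{1/4}$ and $\bar h=2+\ln(128n)$. The total failure probability is at most $1/T$.

Phase 1 lasts $o(T)$ rounds.

For phase 2, let $\tau$ be its last round and $P$ the set of its other rounds. Put $X_i=\sum_{t\in P}r_t(i)$ and $m=m_{i_0}(\tau)$. For $i\ne i_0$, the inequality $m_i(\tau)\le m$ gives

$$\frac{\rho X_i}{2n}-\Lambda\le S_i(\tau)\le mN_i(\tau)\le m\Big(g+\frac{2\rho|P|}n+\Lambda\Big).$$

Thus $X_i\le4m|P|+o(T)$. Arm $i_0$ is pulled with probability at least $1/2$. This gives $X_{i_0}\le4(G+\Lambda)$. It also gives $N_{i_0}(\tau)\ge|P|/4-\Lambda$, and hence $m|P|\le4(G+\Lambda)$. So every arm offers at most $16G+o(T)$ in phase 2.

At the start of phase 3, the arms other than $i_0$ have $O(\sqrt T)$ pulls in total. Consider a round $t=t_0+s$ with $s\ge T^{3/4}$. Every arm has at least $s/(64n)$ pulls, so $t\le B\min_jN_j(t)$. The arms other than $i_0$ have at most $2s$ pulls in total. The term of $i_0$ in $h(t)$ is at most $1$, and deleting $N_{i_0}$ from the other denominators only increases the other terms. So (5) gives $h(t)\le\bar h$.

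By Proposition 2, every arm offers at most $CG\ln n+o(T)$ in phase 3. Adding the three phases completes the proof. ∎

### C.2 Proof of Theorem 5

By averaging, Definition 1 also applies to random reward sequences that are independent of the policy's seed.

Fix $\eta\in(0,1/8]$ and let $w_j=\lfloor\eta^jT\rfloor$. Starting at round $1$, take consecutive windows $J_1,\dots,J_n$. Each $J_j$ consists of two halves $J_j'$ and $J_j''$ of length $w_j$. Implicit constants below may depend on $n$, $\eta$, $K$ and the regret bound, but not on $T$.

**The instances.** Arm $i$ pays $T^{-2(n+i)}$ in every round. Independently in each round, with probability $\pi_i$, it also pays a *jump* of size $T^{-2(n+1-i)}$. For large $T$, the ranking always lists:

1. the arms from which a jump has been collected, by decreasing index;
2. the other pulled arms, by increasing index;
3. the unpulled arms.

We choose $\pi_1,\pi_2,\dots$ in turn, as functions of $T$. Let $\mathcal I_j$ be the instance that uses $\pi_1,\dots,\pi_j$ and has no jumps on the other arms. In $\mathcal I_{j-1}$, adding a common positive constant to all rewards of arms $1,\dots,j-1$ changes no ranking.

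**Claim.** *For each $j\le n$, we can choose $\pi_1,\dots,\pi_j$ so that, under $\mathcal I_j$, there is an event $E_j$ of probability $\Omega((\ln T)^{-j})$ with the following properties. It is determined by the pulls and collected rewards up to the end of $J_j$. On $E_j$, each arm $i\le j$ has yielded a jump by then, has at most $w_i$ pulls before $J_i$, and has at least $w_i/(2K)$ pulls in $J_i$.*

The case $j=0$ is trivial. Assume the claim for $j-1$. Under $\mathcal I_{j-1}$, let $Z$ count the pulls of arm $j$ before $J_j$, and let $Z'$ count its pulls in $J_j'$.

*(a) Arm $j$ is rarely pulled before its window.* If $j=1$, then $Z=0$. Otherwise, add $1/2$ to all rewards of arms $1,\dots,j-1$. This is a stochastic instance with the same feedback, in which arm $j$ has gap at least $1/2$. The regret bound and Markov's inequality give $\mathbb P(Z>w_j)=O(T^{\beta-1})$.

*(b) Arm $j$ is still monitored.* Let $\theta=\eta^j/(8K)$. Starting from $\mathcal I_{j-1}$, add $\theta$ to all rewards of arms $1,\dots,j-1$, and add $1/2$ to the rewards of arm $j$ during $J_j'$.

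Consider the event $E_{j-1}\cap\{Z'\le\theta Z\}$. Along the original pulls, arms $1,\dots,j-1$ have mean at least $\theta$ during $J_j'$, while arm $j$ has mean at most $\theta/2+o(1)$. If arm $j$ has been pulled, it already precedes all arms of larger index. So the feedback and the pulls are unchanged through $J_j'$.

On this event, the modified run has $G\le2\theta T=\eta^jT/(4K)$ and $\mathrm{OPT}\ge w_j/2$. This violates the competitive guarantee, so the event has probability at most $T^{-c}$.

*(c) A jump can be placed in $J_j'$.* By (a), (b) and the pigeonhole principle, there is a power of two $\ell$ such that

$$E'=E_{j-1}\cap\{Z\le w_j,\ \ Z'>\theta Z,\ \ \ell\le Z+1<2\ell\}$$

has probability $\Omega((\ln T)^{-j})$. On $E'$, we have $Z'\ge1$, and hence $Z'\ge\theta(Z+1)/2\ge\theta\ell/2$.

Set $\pi_j=1/(2\ell)$. Couple $\mathcal I_j$ with $\mathcal I_{j-1}$ by using the same seed and the same rewards for the other arms. The two runs agree until a jump of arm $j$ is collected. Given a run of $\mathcal I_{j-1}$ in $E'$, the first such jump is collected in $J_j'$ with probability

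$$(1-\pi_j)^{Z}\big(1-(1-\pi_j)^{Z'}\big)\ge\tfrac14\big(1-e^{-\theta/4}\big).$$

*(d) The new leader must be pulled often.* After this jump, arm $j$ leads throughout $J_j''$. Adding $1/2$ to its rewards during $J_j''$ then changes no feedback. The modified sequence has $\mathrm{OPT}\ge w_j/2$, and $G$ is at most $1$ plus half the number of pulls of arm $j$ in $J_j''$. Hence, outside an event of probability $T^{-c}$, that number is at least $w_j/(2K)$. This proves the claim.

**Conclusion.** On $E_n$, the counts at the end of $J_n$ satisfy

$$\frac{\eta^i}{3K}\le\frac{N_i}{T}\le\eta^i+2\sum_{j\ge i}\eta^j\le4\eta^i\qquad\text{for all }i .$$

By averaging, for each large $T$ some fixed reward sequence produces these bounds with probability $\Omega((\ln T)^{-n})$. This is significant for $\delta_T=T^{-c}$. Since $\sum_i4\eta^i<1$, compactness gives a reachable $\nu$ with the same bounds.

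For this vector, $\sum_{j>i}\nu_j\le5\eta^{i+1}\le15K\eta\,\nu_i$. Lemma 1, with the arms labeled in reverse order, gives

$$K\ge\sum_{i=1}^n\frac{\nu_i}{\sum_{j\ge i}\nu_j}\ge\frac{n}{1+15K\eta}.$$

Letting $\eta\to0$ yields $K\ge n$. ∎
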